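# The Price of Universality in Neyman-Pearson Detection under KL-Penalized Evasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intrusion detectors seldom know the distribution of abnormal traffic. Without an adversary, Hoeffding's test shows that this ignorance costs nothing in the error exponent. We determine what it costs against the evasive attacker of Hu, Chen, and Zhu, who best responds to the detection rule and pays a Kullback-Leibler (KL) lying cost. We consider memoryless users, a known weight $\lambda$ on the average lying cost per message, and a detector who commits to a randomized rule with vanishing false alarm rate. The price of universality is the worst-case factor of detection rate lost by not knowing the abnormal distribution. On a finite alphabet whose rarest normal message has probability $p$, a one-dimensional program determines this price within a factor $1-p$. The price is always at least $4$, equals $4$ when $\lambda p\ge2$, and is $\ln\frac1{\lambda p}+O(1)$ as $\lambda p\to0$. On atomless message spaces it is infinite. The matching detectors use an $f$-divergence and have finite-sample guarantees. For uniform traffic on $k$ letters and fixed $\lambda$, their price is $\ln k+O(1)$, while every nondecreasing function of Hoeffding's statistic has price $\Omega(\sqrt{k/\ln k})$.

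## I. Introduction

A defender of a networked system can record as much normal traffic as she likes. Abnormal traffic is harder to model, since it changes with each new attack and its authors disguise it. A practical detection theory has to handle an unknown alternative and a strategic opponent together.

Hu, Chen, and Zhu [1] address the second difficulty. In their games, an attacker (he) sits between a user (it) and a detector (she). He reshapes the distribution of the user's messages to lower the detection rate, and he pays for the change in KL divergence. Their passive and proactive detectors are both built from the normal distribution $f_0$ and the abnormal distribution $f_1$.

In this work, we ask how far such detectors can be improved and whether they can dispense with $f_1$. Earlier results suggest that they can. An asymptotically optimal test needs only $f_0$ in the classical problem [2], and also against attackers with a distortion budget [3], [4].

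The lying cost changes the answer. When imitation of normal traffic is cheaper than an alarm, a deterministic rule drives the attacker to imitate, and its detection rate tends to zero. An informed detector does better by raising alarms with a probability just low enough that the attacker prefers the risk to the cost of hiding. That probability depends on $f_1$. A detector who does not know $f_1$ must offer a single schedule of alarm probabilities to all attackers.

We make three contributions.

1. We prove a lower bound on the resulting loss that holds for all randomized rules. It uses only attacks that suppress one rare message.
2. We construct a detector showing that these attacks are essentially the worst among all distributions on the alphabet. Together, the two results give the sharp constant $4$ and the logarithmic law of Theorem 1.
3. For uniform traffic on $k$ letters and fixed $\lambda$, we show that nondecreasing functions of Hoeffding's statistic pay a price polynomial in $k$. For even $k$, we also show that a guarantee uniform in $f_1$ takes about $k$ messages, up to logarithmic factors.

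Section II sets up the game and the informed benchmark. Section III determines the price of universality. Section IV treats finite observation windows, Section V gives a case study, and Section VI concludes. The longer proofs are in the appendix.

### A. Related Works

Barni and Tondi [3] and Tondi, Merhav, and Barni [4] study detection games with a distortion constraint and obtain asymptotically dominant rules that depend only on $f_0$. Yasodharan and Loiseau [5] analyze nonzero-sum testing games with costly attacks, and Pan, Li, and Tan [6] analyze sequential games. These works concern error exponents. We take the attacker's objective and the form of his best response from [1]. The value of randomized decisions against costly manipulation is known from test design [7] and strategic classification [8].

The closest results in technique come from monopoly pricing. We treat the alarm probability as a price and use the convex indirect utility familiar from Mussa and Rosen [9]. For a one-dimensional buyer and a quadratic production cost, Bergemann, Heumann, and Morris [10] show that the best prior-free profit guarantee is one quarter of the surplus. For a single item with value in $[1,H]$, the best ratio is $1+\ln H$ [11], [12].

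These two facts are the origins of our constant $4$ and our logarithm. In the present problem, however, the private information is an entire distribution and the strategies are laws on sequences. The new steps are the reduction of this problem to the rarest letter, the matching multidimensional detector, and the finite-sample analysis. Our bound on the window length uses the paired perturbations of Paninski [13].

## II. Problem Formulation of Informed Detectors

Unless stated otherwise, the message space $M$ has $k\ge2$ letters, $f_0$ and $f_1$ have full support, and
$$p=\min_{m\in M}f_0(m)\le 1/k .$$
Under hypothesis $H_i$, the user draws $n$ independent messages from $f_i$, with joint law $f_i^n$. We write $D$ for KL divergence and $\hat Q$ for the empirical distribution of the received messages. Logarithms are natural.

### A. The Threat Model

The detector commits to a rule $\delta:M^n\to[0,1]$, which gives her probability of raising an alarm. The attacker knows $\delta$, $f_0$, $f_1$ and the hypothesis, but he does not see her coin tosses. He chooses arbitrary laws $\sigma_0,\sigma_1$ on $M^n$ to minimize
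$$\mathbb E_{\sigma_1}\delta+\frac\lambda n\Big[D(\sigma_1\|f_1^n)+D(\sigma_0\|f_0^n)\Big],\tag{1}$$
where $\lambda>0$ is known to the detector. This is the objective of [1] on the space $M^n$, with the lying cost averaged over the window.

By the Gibbs variational principle, the unique best response is $\sigma_0=f_0^n$ and $\sigma_1\propto f_1^ne^{-n\delta/\lambda}$. Its cost is
$$C(\delta,f_1)=-\frac\lambda n\ln\mathbb E_{f_1^n}e^{-n\delta/\lambda}.$$
The false alarm rate is $P_F(\delta)=\mathbb E_{f_0^n}\delta$, and the detection rate is $P_D(\delta,f_1)=\mathbb E_{\sigma_1}\delta$. The attacker could always send $f_1^n$ or $f_0^n$, so
$$P_D\le C\le\min\big\{\mathbb E_{f_1^n}\delta,\ P_F+\lambda D(f_0\|f_1)\big\}.\tag{2}$$

**Remark.** Our lower bounds hold for any rule that the attacker takes as given, including a rule played in a Bayesian equilibrium. They do not address the variant in which the rule itself changes when the attacker deviates, as the rejection region does in the proof of [1, Proposition 3].

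### B. Detector's Decision Rule

Define the benchmark
$$P^*(f_1)=\min\{1,\lambda D(f_0\|f_1)\}.$$
It is the best limiting detection rate of a detector who knows $f_1$.

**Proposition 1.** *Fix $f_1\neq f_0$, and consider sequences of rules with $P_F\to0$. The supremum of $\liminf_nP_D$ over these sequences is $P^*(f_1)$. If $\lambda D(f_0\|f_1)<1$, every such sequence of $\{0,1\}$-valued rules has $P_D\to0$.*

*Proof.* The upper bound is (2). Write $D=D(f_0\|f_1)$. By the Chernoff-Stein lemma [14, Section 11.8], sets $S_n$ with $f_0^n(S_n)\to1$ satisfy $f_1^n(S_n)\ge e^{-nD-o(n)}$, and some such sets attain this exponent.

Take sets that attain it and let $\delta=c\mathbf 1_{S_n^c}$ with $0<c<P^*(f_1)$. Then $\sigma_1(S_n)\le e^{nc/\lambda}f_1^n(S_n)\to0$, so $P_D\to c$. A deterministic rule with acceptance region $S_n$ has $P_D\le e^{-n/\lambda}/f_1^n(S_n)$, which tends to zero if $\lambda D<1$. ∎

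## III. The Formulation of a Universal Detector

### A. The Price of Universality

**Definition 1.** A sequence of rules $\delta_n$, depending only on $f_0$ and $\lambda$, *attains* $\rho\in(0,1]$ if $P_F(\delta_n)\to0$ and
$$\liminf_{n\to\infty}P_D(\delta_n,f_1)\ge\rho P^*(f_1)\quad\text{for every }f_1.\tag{3}$$
The *price of universality* $\Pi(f_0,\lambda)$ is the infimum of $1/\rho$ over attainable $\rho$.

We describe $\Pi$ through a scalar problem. Put
$$h(x)=x\ln x-x+1,\qquad \varphi(\theta)=e^\theta-1-\theta,$$
$$a(s)=\varphi(-s),\qquad I(s)=\int_0^s\frac{1-e^{-t}}t\,dt.$$
For $\eta>0$, let $K=K(\eta)>0$ solve $a(K)=1/\eta$.

**Definition 2.** A *profile* is a nonincreasing function $q:(0,K)\to[0,1]$. With $V(s)=\int_0^s(1-q(t))\,dt$, the profile is *$\rho$-feasible* if
$$s(1-q(s))-V(s)-h(q(s))\ge\rho\,a(s)\quad\text{for almost every }s\in(0,K).\tag{4}$$
Let $R(\eta)$ be the infimum of $1/\rho$ over all $\rho>0$ that admit a feasible profile.

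**Theorem 1.** *Let $f_0$ have full support on a finite alphabet, let $\lambda>0$, and put $\eta=\lambda p$ and $K=K(\eta)$. Then:*

1. $(1-p)R(\eta)\le\Pi(f_0,\lambda)\le R(\eta)$.
2. $\Pi(f_0,\lambda)\ge4$, *with equality whenever $\eta\ge2$.*
3. *The price satisfies*
$$I(K)-\frac{p\ln2}{1-p}\ \le\ \Pi(f_0,\lambda)\ \le\ \max\Big\{8,\ \frac{I(K)+\sqrt{I(K)^2+108}}2\Big\}.$$

By part 1, $R(\eta)$ is exactly the supremum of the price over all $(f_0,\lambda)$ with $\lambda p=\eta$.

To read part 3, note that $K=1/\eta+1-e^{-K}$ and $I(K)=\ln K+\gamma+\int_K^\infty e^{-t}t^{-1}dt$, where $\gamma$ is Euler's constant. Hence, as $\lambda p\to0$,
$$\Pi(f_0,\lambda)=\ln\frac1{\lambda p}+\gamma+O\Big(p+\frac1{\ln(1/(\lambda p))}\Big),\tag{5}$$
with an absolute implied constant. The next two subsections supply the proof of the theorem.

### B. Lower Bound Analysis

In this subsection, $M$ may be any measurable space. Let $A$ be an event with $f_0(A)=p\in(0,\frac12]$. Consider the abnormal users
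$$\frac{df^{(s)}}{df_0}=\frac{e^{-s\mathbf 1_A}}{1-p+pe^{-s}}.\tag{6}$$
Writing $d(\cdot\|\cdot)$ for binary KL divergence, define
$$a_p(s)=s+\frac1p\ln(1-p+pe^{-s}),\qquad h_p(x)=\frac1p\,d(px\|p).$$
Then $D(f_0\|f^{(s)})=p\,a_p(s)$. We also set $a_0=a$ and $h_0=h$.

**Theorem 2.** *Suppose that $P_F(\delta_n)\to0$ and that (3) holds for the users $f^{(s)}$ with $0<s<K=K(\lambda p)$. Then some profile satisfies*
$$s(1-q(s))-V(s)-h_p(q(s))\ge\rho\,a_p(s)\quad\text{for almost every }s\in(0,K).\tag{7}$$

The proof is in Appendix A. There, $pq(s)$ is the limiting mean frequency of $A$ in the messages that the attacker forwards for the user $f^{(s)}$.

**Lemma 1.** *Let $0\le p\le\frac12$, $K>0$ and $\rho>0$. If a profile satisfies (7), then it is $(1-p)\rho$-feasible, and*
$$\rho\le\frac14,\qquad \frac1\rho\ge I(K)-\frac{p\ln2}{1-p}.$$

The proof is in Appendix B. The logarithm arises as follows. To detect $f^{(s)}$ at a rate proportional to $s$, the rule must induce a deficit $1-q(s)$ of at least about $\rho\ln s$. This deficit cannot exceed one.

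**Corollary 1.** *Suppose that $f_0$ has events of arbitrarily small positive probability, as every atomless distribution does. Then no $\rho>0$ is attainable, even if (3) is required only for those $f_1$ with bounded $\ln(df_1/df_0)$.*

*Proof.* Theorem 2 and Lemma 1 give $1/\rho\ge I(K(\lambda p))-\ln2$ for arbitrarily small $p$. The right side is unbounded. ∎

Thus some information about $f_1$ is indispensable for a constant-factor guarantee in the continuous setting of [1].

### C. Detector's Universal Decision Rule

We return to finite $M$ and $\eta=\lambda p$.

**Lemma 2.** *If $\eta\ge2$, a $\frac14$-feasible profile exists. For every $\eta$, a $\rho$-feasible profile exists whenever $0<\rho\le\frac18$ and $\rho I(K)+27\rho^2\le1$.*

Appendix C gives both profiles explicitly.

We now turn any $\rho$-feasible profile into a detector. Lemma 1 with $p=0$ shows that $\rho\le\frac14$. We may assume $q(s)\ge e^{-s}$. Indeed, replacing $q$ by $\max\{q,e^{-s}\}$ does not increase $V$, and $s(1-x)-h(x)$ is largest at $x=e^{-s}$, so (4) is preserved.

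Let $\kappa=q(K-)>0$, and define the convex functions
$$W(\theta)=\begin{cases}V(-\theta),&-K\le\theta\le0,\\ \varphi(\theta)/2,&\theta\ge0,\end{cases}
\qquad G(x)=\max_{\theta\ge-K}\big[\theta(x-1)-W(\theta)\big].$$
Set $g=G-h$ on $[\kappa,\infty)$ and $g=g(\kappa)$ on $[0,\kappa]$. The alarm schedule is the capped $f$-divergence
$$\delta^\circ(Q)=\min\Big\{\rho,\ \lambda\sum_{m\in M}f_0(m)\,g\Big(\frac{Q(m)}{f_0(m)}\Big)\Big\}.\tag{8}$$
We do not require the generator $g$ itself to be convex.

For $\lambda p\ge2$, the construction amounts to taking $\rho=\frac14$ and
$$g(x)=\begin{cases}\frac12(1-x)^2,&x\le1,\\ (x-\frac12)\ln(2x-1)-x\ln x,&x\ge1.\end{cases}$$

**Proposition 2.** *For every $f_1$, each minimizer $Q$ of $\delta^\circ(Q)+\lambda D(Q\|f_1)$ over distributions on $M$ satisfies $\delta^\circ(Q)\ge\rho P^*(f_1)$.*

The proof is in Appendix D. This proposition extends a guarantee designed for one family of attacks to all of them. Theorem 3 in the next section converts it into a sequence of rules that attains $\rho$.

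*Proof of Theorem 1.* All the lower bounds follow from Theorem 2 and Lemma 1, with $A$ a rarest letter. Theorem 3 gives $\Pi\le R(\eta)$. Lemma 2 then gives the other upper bounds, after solving its quadratic condition for $1/\rho$. ∎

Changing the statistic is necessary. The next result covers Hoeffding's test, the randomized version in [4, eq. (17)], and every other monotone calibration of the same statistic.

**Proposition 3.** *Suppose that rules $\delta_n=\Lambda_n(D(\hat Q\|f_0))$, with each $\Lambda_n$ nondecreasing, attain $\rho$. Then*
$$\rho\le6p+\sqrt{12\lambda p\ln(1/p)}.$$

The proof is in Appendix F. For uniform $f_0$ and fixed $\lambda$, these rules have price $\Omega(\sqrt{k/\ln k})$, whereas (5) is $\ln k+O(1)$.

## IV. Universal Detectors under Finitely Many Observations

The lower bound assumes only a limiting guarantee for each fixed $f_1$. Our detector has a stronger guarantee, which holds for every $n$ and uniformly in $f_1$.

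**Theorem 3.** *Let $\delta^\circ$ be built from a $\rho$-feasible profile as in (8). Put*
$$\varepsilon_n=\frac{2+4\lambda+3\lambda\ln(n+1)}{np},\qquad \delta_n=\max\{0,1-2\sqrt{\varepsilon_n}\}\,\delta^\circ(\hat Q).$$
*Then, for every $n$ and $f_1$,*
$$P_D(\delta_n,f_1)\ge\rho P^*(f_1)-\sqrt{\varepsilon_n},\qquad P_F(\delta_n)\le2\lambda\sqrt{k/n}+ke^{-np\rho^2/2}.$$

The proof is in Appendix E.

Take $f_0$ uniform, $\lambda$ fixed and $\rho\asymp1/\ln k$. Both error terms are then $o(\rho)$ once $n/(k\ln^3k)\to\infty$. For even $k$, this window length can be improved by at most logarithmic factors.

**Proposition 4.** *Let $f_0$ be uniform on an even number $k$ of letters. For every $\lambda$, $n$ and $\delta$, there is an $f_1$ with $P^*(f_1)=1$ and*
$$P_D(\delta,f_1)\le P_F(\delta)+\frac{2(n-1)}k.$$

The proof is in Appendix G. A margin $P_D-P_F\ge\rho/2$ against all such users therefore requires $n\ge\rho k/4$. Without the attacker, and for fixed $\lambda$, the alternatives in that proof can be detected at any fixed error level from $O(\sqrt k)$ messages [13].

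## V. Case Study: Intrusion Detection Evasion

We first use the log-in feature of [1], with the parameters of its equilibrium ROC figure: failure probabilities $0.292$ for normal users and $0.966$ for abnormal users, and $\lambda=0.2$. Here $\lambda$ weights the averaged cost (1).

We have $D(f_0\|f_1)\approx1.80$. As the window grows and the false alarm rate vanishes, the best informed detection rate is about $0.36$, and every deterministic rule has detection rate tending to zero. The rule of Theorem 3 with $\rho=\frac18$ guarantees about $0.045$ without using $f_1$.

The table evaluates Theorem 1 and Proposition 3, with bounds rounded outward.

| Normal traffic | $\lambda$ | Optimal price $\Pi$ | Price with Hoeffding's statistic |
|---|---|---|---|
| Log-in feature | $7$ | exactly $4$ | at least $4$ |
| Log-in feature | $0.2$ | $4$ to $8$ | at least $4$ |
| Uniform on $2^{16}$ letters | $0.2$ | $13.2$ to $15.1$ | at least $49$ |
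| Uniform on $2^{24}$ letters | $0.2$ | $18.8$ to $20.2$ | at least $640$ |

## VI. Conclusion

Against a best-responding attacker with an averaged KL lying cost, ignorance of the abnormal distribution costs a worst-case factor of at least four in detection rate. On finite alphabets the loss is governed by $\lambda p$, and a capped $f$-divergence matches the lower bound within a factor $1-p$.

We have not determined the exact price for every individual $f_0$ when $\lambda p<2$, and we have not optimized the threshold $2$. Users with memory and an unknown $\lambda$ are natural extensions.

## Appendix

### A. Proof of Theorem 2

Let $X=\frac1{np}\sum_{j=1}^n\mathbf 1_A(m_j)\in[0,1/p]$, and define the smooth convex function
$$V_n(s)=\frac1{np}\ln\mathbb E_{f_0^n}\exp\big(-n\delta_n/\lambda+snp(1-X)\big).$$
The best response $\sigma$ for the user $f^{(s)}$ satisfies
$$\ln\frac{d\sigma}{df_0^n}=-\frac{n\delta_n}\lambda+np\big[s(1-X)-V_n(s)\big].\tag{9}$$
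Moreover, $V_n'(s)=1-q_n(s)$, where $q_n(s)=\mathbb E_\sigma X$.

Let $\sigma^{(j)}$ be the $j$-th marginal of $\sigma$. The chain rule, data processing and convexity give
$$D(\sigma\|f_0^n)\ge\sum_jD(\sigma^{(j)}\|f_0)\ge\sum_jd(\sigma^{(j)}(A)\|p)\ge np\,h_p(q_n(s)).$$
Taking expectations in (9) therefore yields
$$\frac{P_D(\delta_n,f^{(s)})}{\lambda p}\le s(1-q_n(s))-V_n(s)-h_p(q_n(s)).\tag{10}$$

We have $V_n(0)\le0$. Jensen's inequality gives $V_n(s)\ge-P_F(\delta_n)/(\lambda p)$ for all $s$. Also, $1-1/p\le V_n'\le1$. Hence a subsequence converges uniformly on $[0,K]$ to a convex function $V\ge0$ with $V(0)=0$.

The right derivative of $V$ lies in $[0,1]$, so $q=1-V'_+$ is a profile. By convexity, $q_n(s)\to q(s)$ along the subsequence wherever $V$ is differentiable.

Finally, $\ln(1+y)\le y$ gives $a_p\le a$. Thus $P^*(f^{(s)})=\lambda p\,a_p(s)$ for $0<s<K$. Passing to the limit in (10) proves (7). ∎

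### B. Proof of Lemma 1

Differentiation gives
$$a_p'(s)=\frac{(1-p)(1-e^{-s})}{1-p+pe^{-s}},\qquad h_p''(x)=\frac1{x(1-px)},$$
with $a_p(0)=h_p(1)=h_p'(1)=0$. Since $p\le\frac12$, we have $x(1-px)\le\min\{x,1-p\}$ on $[0,1]$. For $s\ge0$ and $x\in[0,1]$, it follows that
$$a_p(s)\ge(1-p)a(s),\qquad h_p(x)\ge h(x),\qquad h_p(x)\ge\frac{(1-x)^2}{2(1-p)}.\tag{11}$$
The first two inequalities give $(1-p)\rho$-feasibility.

*The bound $\rho\le\frac14$.* Put
$$w(s)=\frac{2V(s)}{(1-p)s^2},\qquad z(s)=\frac{V'(s)}{(1-p)s}.$$
From (7), (11) and $a(s)\ge\frac{s^2}2(1-\frac s3)$, we obtain almost everywhere
$$2z-w-z^2\ge\rho(1-s/3).$$
Thus $0\le w\le1$ near zero. The function $w$ is locally Lipschitz on $(0,K)$, and almost everywhere
$$sw'=2(z-w)\ge2\big(z^2-z+\rho(1-s/3)\big)\ge2\big(\rho(1-s/3)-\tfrac14\big).$$
If $\rho>\frac14$, then $w'\ge c/s$ near zero for some $c>0$. This contradicts the boundedness of $w$.

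*The logarithmic bound.* Dropping $h_p\ge0$ from (7) gives $sV'-V\ge\rho a_p$, that is, $(V/s)'\ge\rho a_p/s^2$. Since $V\ge0$, integration gives $V(s)/s\ge\rho\int_0^sa_p(t)t^{-2}dt$. For almost every $s$, therefore,
$$1\ge V'(s)\ge\rho\Big[\frac{a_p(s)}s+\int_0^s\frac{a_p(t)}{t^2}dt\Big]=\rho\int_0^s\frac{a_p'(t)}t\,dt.$$
The formula for $a_p'$ shows that
$$a_p'(t)\ge1-e^{-t}-\frac p{1-p}(e^{-t}-e^{-2t}).$$
Let $s\uparrow K$ and use $\int_0^\infty(e^{-t}-e^{-2t})t^{-1}dt=\ln2$. ∎

### C. Proof of Lemma 2

Write $u=1-q$. If $u$ is absolutely continuous and $u(0)=0$, the left side of (4) equals
$$\int_0^st\,u'(t)\,dt-h(1-u(s)).\tag{12}$$

*The case $\eta\ge2$.* Define $u(s)$ by $s=u-\ln(1-u)$ until $u$ reaches $\frac12$, and keep $u=\frac12$ afterwards. Since $\frac d{du}h(1-u)=-\ln(1-u)$, expression (12) equals $u^2/2$. On the constant part, this is $\frac18\ge a(K)/4\ge a(s)/4$.

On the first part, $a(s)=u-\ln(1-u)-1+(1-u)e^{-u}$. Bounding $e^{-u}$ above by its Taylor polynomial of degree four gives
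$$a(s)\le2u^2+u^3\Big[-\frac13+\frac{5u}{24}+\sum_{j\ge4}\frac{u^{j-3}}j\Big].$$
The bracket increases with $u$. At $u=\frac12$, it equals $-\frac13+\frac5{48}+8(\ln2-\frac23)<0$. Hence $u^2/2\ge a(s)/4$.

*The general case.* Take
$$u(s)=\rho I(s)+8\rho^2b(s),\qquad b(s)=\int_0^s\frac{I(t)I'(t)}t\,dt.$$
The inequality $\tanh(t/2)\le t/2$ gives $I'(t)\le2/(2+t)$, and so $I(t)\le2\ln(1+t/2)$. Therefore
$$b(s)\le2\int_0^\infty\frac{\ln(1+y)}{y(1+y)}\,dy=\frac{\pi^2}3.$$
Thus $u$ is increasing and $u(K)\le\rho I(K)+27\rho^2\le1$, so $q$ is a profile.

Since $I(t)\le t$, we have $b\le I$. With $\rho\le\frac18$, this gives $u\le2\rho I$. Also, $h(1-u)\le u^2$, because $\ln x\le x-1$. Expression (12) is consequently
$$\rho a(s)+4\rho^2I(s)^2-h(1-u(s))\ge\rho a(s).\qquad∎$$

### D. Proof of Proposition 2

We first record the properties of $g$.

**Lemma 3.**

1. *If $x\ge\kappa$ and $\theta\in\partial G(x)$, then $g(x)\ge\rho\varphi(\theta)$. Moreover, $g\ge0$, $g(1)=0$ and $g(\kappa)\ge\rho/\eta$.*
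2. *For $0\le x\le y$,*
$$g(y)\le g(x)+y-x,\qquad g(x)+\rho\le(g(y)+\rho)e^{(y-x)/\rho}.$$

*Proof.* The subgradients of $G$ at $x$ are the maximizers in its definition. Letting $s\downarrow0$ in (4) shows that $q(0+)=1$. There are four cases.

- If $\theta=0$, then $x=1$ and $g(x)=0$.
- If $\theta>0$, then $x=(1+e^\theta)/2$. Using $\ln y\ge1-1/y$,
$$\frac d{d\theta}g(x)=\frac{e^\theta}2\ln\frac{2e^\theta}{1+e^\theta}\ge\frac{e^\theta-1}4.$$
Hence $g(x)\ge\varphi(\theta)/4\ge\rho\varphi(\theta)$.
- If $\theta=-s\in(-K,0)$, then $x\in[q(s+),q(s-)]$ and $g(x)=s(1-x)-V(s)-h(x)$. This expression is concave in $x$. One-sided limits in (4) show that it is at least $\rho a(s)$ at both endpoints, and hence on the whole interval.
- The value $\theta=-K$ is a maximizer exactly when $x\le\kappa$. Letting $s\uparrow K$ in (4) gives $g(\kappa)\ge\rho a(K)=\rho/\eta$.

This proves part 1.

The function $g$ is locally Lipschitz, and $g'(x)=\theta-\ln x$ for almost every $x>\kappa$. If $\theta>0$, this derivative lies in $[0,\ln2]$. If $\theta=-s\le0$, then $e^{-s}\le x\le1$, so the derivative lies in $[-s,0]$. In that case $s\le1+a(s)\le1+g(x)/\rho$. Thus $-(1+g/\rho)\le g'\le1$ almost everywhere on $[0,\infty)$, and integration proves part 2. ∎

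Now let $Q$ be a minimizer as in the proposition. If $\delta^\circ(Q)=\rho$, there is nothing to prove. Otherwise, put
$$x_m=\frac{Q(m)}{f_0(m)},\qquad \theta_m=\ln\frac{f_1(m)}{f_0(m)}.$$
Since $\lambda f_0(m)g(\kappa)\ge\rho$, every $x_m$ exceeds $\kappa$. The identity
$$D(Q\|f_1)=D(f_0\|f_1)+\sum_mf_0(m)\big[h(x_m)-\theta_m(x_m-1)\big]$$
shows that $x$ is a local minimizer of the convex function
$$\sum_mf_0(m)\big[G(x_m)-\theta_m(x_m-1)\big]$$
on the affine set $\sum_mf_0(m)x_m=1$. Hence there is a Lagrange multiplier $c\in\mathbb R$ with $\theta_m+c\in\partial G(x_m)$ for all $m$. Lemma 3 now gives
$$\delta^\circ(Q)\ge\lambda\rho\sum_mf_0(m)\varphi(\theta_m+c)=\lambda\rho\big[\varphi(c)+D(f_0\|f_1)\big]\ge\rho P^*(f_1).\qquad∎$$

### E. Proof of Theorem 3

*Detection rate.* The claim is trivial unless $\sqrt{\varepsilon_n}<\rho\le\frac14$, so assume this. Put $\tau=1-2\sqrt{\varepsilon_n}$ and $\Delta=1/(np)$. Then $k/n\le\Delta\le\rho$ and $n\ge3$. Define
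$$\psi(t)=C\big(t\delta^\circ(\hat Q),f_1\big),\qquad\Psi(t)=\min_Q\big[t\delta^\circ(Q)+\lambda D(Q\|f_1)\big].$$

There are at most $(n+1)^k$ empirical distributions. Under $f_1^n$, each such $Q'$ has probability between $(n+1)^{-k}e^{-nD(Q'\|f_1)}$ and $e^{-nD(Q'\|f_1)}$ [14, Section 11.1]. Therefore, for each such $Q'$,
$$\begin{aligned}\psi(1)&\ge\Psi(1)-\lambda\Delta\ln(n+1),\\ \psi(\tau)&\le\tau\delta^\circ(Q')+\lambda D(Q'\|f_1)+\lambda\Delta\ln(n+1).\end{aligned}\tag{13}$$

Let $Q$ attain $\Psi(\tau)$, and let $m_0$ be a most likely letter under $f_1$. Form $Q'$ by rounding every other coordinate of $Q$ down to a multiple of $1/n$ and moving the remainder to $m_0$.

This operation does not increase $-\sum_mQ(m)\ln f_1(m)$. The function $-y\ln y$ is subadditive, increases on $[0,1/e]$, and has slope at least $-1$ on $(0,1]$. The entropy therefore falls by at most $(k/n)(1+\ln n)$, and
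$$D(Q'\|f_1)\le D(Q\|f_1)+\Delta(1+\ln n).\tag{14}$$

For $m\ne m_0$, the ratio $x_m=Q(m)/f_0(m)$ falls by at most $\Delta$. By Lemma 3 and the bound $e^y-1\le2y$ on $[0,1]$, the value $g(x_m)$ rises by at most $2\Delta(1+g(x_m)/\rho)$. The term $f_0(m_0)g(x_{m_0})$ rises by at most $\Delta$. If $\delta^\circ(Q)<\rho$, summing gives
$$\delta^\circ(Q')\le\delta^\circ(Q)+(2+3\lambda)\Delta.\tag{15}$$
If $\delta^\circ(Q)=\rho$, then (15) holds because of the cap.

Combining (13)–(15),
$$\psi(1)-\psi(\tau)\ge\Psi(1)-\Psi(\tau)-\varepsilon_n.$$
Let $\sigma$ be the best response to $\delta_n$. Playing $\sigma$ against $\delta^\circ(\hat Q)$ shows that
$$\psi(1)-\psi(\tau)\le(1-\tau)\,\mathbb E_\sigma\delta^\circ(\hat Q).$$
Substituting a minimizer for $\Psi(1)$ into $\Psi(\tau)$ and applying Proposition 2 shows that
$$\Psi(1)-\Psi(\tau)\ge(1-\tau)\rho P^*(f_1).$$
Hence
$$P_D=\tau\,\mathbb E_\sigma\delta^\circ(\hat Q)\ge\rho P^*(f_1)-\frac{1-\tau}4-\frac{\varepsilon_n}{1-\tau}=\rho P^*(f_1)-\sqrt{\varepsilon_n}.$$

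*False alarm rate.* Lemma 3 gives $g(x)\le2|x-1|$ for $x\ge1-\rho$. By the Chernoff bound, the event that $\hat Q(m)<(1-\rho)f_0(m)$ for some $m$ has $f_0^n$-probability at most $ke^{-np\rho^2/2}$. Outside this event, $\delta_n\le2\lambda\|\hat Q-f_0\|_1$. Finally,
$$\mathbb E_{f_0^n}\|\hat Q-f_0\|_1\le\sum_m\sqrt{f_0(m)/n}\le\sqrt{k/n}.\qquad∎$$

### F. Proof of Proposition 3

Use the family (6) with $A$ a rarest letter, and let $X=\hat Q(A)/p$.

First take $s$ so large that $P^*(f^{(s)})=1$. We have $D(f^{(s)}\|f_0)\le-\ln(1-p)<2p$. The first bound in (2) and the law of large numbers then give
$$\liminf_n\Lambda_n(2p)\ge\rho.$$

Next take $f_1=f^{(-t)}$, where $t>0$ is chosen so that
$$D:=D(f_0\|f_1)=\ln(1-p+pe^t)-pt=\frac\rho{2\lambda}.$$
Let $\sigma$ be the best response and $C_n$ its cost. By (2), $C_n\le P_F+\rho/2$. The formula for $\sigma$ gives
$$\sigma\big(D(\hat Q\|f_0)\ge2p\big)\le e^{-n(\Lambda_n(2p)-C_n)/\lambda}\to0.$$
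Outside this event, $p\,h(X)\le D(\hat Q\|f_0)<2p$. This forces $X<4$, since $h(4)>2$. As $X$ is bounded, $\limsup_n\mathbb E_\sigma X\le4$.

Moreover,
$$D(\sigma\|f_1^n)\ge\mathbb E_\sigma\ln\frac{f_0^n}{f_1^n}=n\big[D-tp(\mathbb E_\sigma X-1)\big].$$
It follows that
$$P_D=C_n-\frac\lambda nD(\sigma\|f_1^n)\le3\lambda pt+o(1).$$
Since $P^*(f_1)=\rho/2$, condition (3) gives $\rho^2\le6\lambda pt$.

Finally, $D\ge(1-p)t-\ln(1/p)$ and $p\le\frac12$ imply $t\le\rho/\lambda+2\ln(1/p)$. Thus $\rho^2\le6p\rho+12\lambda p\ln(1/p)$, which gives the claim. ∎

### G. Proof of Proposition 4

Choose $\epsilon\in(0,1)$ with $-\frac12\ln(1-\epsilon^2)=1/\lambda$, and split $M$ into $k/2$ pairs. For $\xi\in\{\pm1\}^{k/2}$, let $f_\xi$ give the two letters of pair $i$ the masses $(1\pm\xi_i\epsilon)/k$. Then $\lambda D(f_0\|f_\xi)=1$.

Let $L$ be the average of $f_\xi^n/f_0^n$ over $\xi$. This ratio factors over the pairs. If pair $i$ receives $N_i$ messages, its factor equals $1$ when $N_i\le1$. In all cases, the arithmetic-geometric mean inequality shows that the factor is at least $(1-\epsilon^2)^{N_i/2}=e^{-N_i/\lambda}$.

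Hence $\ln L\ge-N/\lambda$, where $N$ counts the messages that share their pair with another message. A union bound gives $\mathbb E_{f_0^n}N\le2n(n-1)/k$.

By averaging and Jensen's inequality, some $\xi$ satisfies
$$\mathbb E_{f_\xi^n}e^{-n\delta/\lambda}\ge\mathbb E_{f_0^n}\big[Le^{-n\delta/\lambda}\big]\ge\exp\Big(-\frac n\lambda\Big[P_F+\frac{2(n-1)}k\Big]\Big).$$
For $f_1=f_\xi$, we conclude that $P_D\le C\le P_F+2(n-1)/k$. ∎
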